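# Convex Matrix Completion and the Minimax Entrywise Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A completed matrix is normally used one entry at a time, so its largest entrywise error matters. For nuclear norm regularized least squares, the known entrywise guarantees require every nonzero singular value to lie well above the noise, and they deteriorate polynomially with the condition number. Improving their dependence on the condition number and the rank was left open by Chen, Chi, Fan, Ma and Yan (2020).

We show that no assumption on the singular values is needed. Consider an $n\times n$ matrix of rank $r$ and incoherence $\mu$, observed at rate $p$ with noise level $\sigma$, and put $L=\mu r$. If $np\gtrsim L(L+\log n)$, the convex estimator has entrywise error of order at most $\sigma\sqrt{L(L+\log n)/(np)}$. We prove a matching lower bound for all estimators. The minimax entrywise error thus grows linearly in $\mu r$, whereas a parameter count suggests a square root. Under sampling with replacement, a few additional thresholding steps achieve the same error as soon as $np\gtrsim L\log^2 n$.

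## 1 Introduction

Many learning problems ask us to fill in a table from a few noisy entries. The usual approach is to assume that the table has low rank and to fit it by least squares with a nuclear norm penalty [5, 6, 20]. Most of the theory for this estimator bounds the error averaged over all entries [5, 18, 21]. An average can hide users or tasks whose predictions are all poor, and this has motivated a study of entrywise error [1, 9, 10, 19].

The reference result for the convex estimator is due to Chen, Chi, Fan, Ma and Yan [9]. It is sharp when the rank, the incoherence and the condition number are bounded and the signal is strong. Its proof passes through gradient descent on a nonconvex factorization, and it inherits that method's dependence on the spectrum. Noiseless recovery by nuclear norm minimization has no such dependence. The authors of [9] list better dependence on the rank and the condition number as an open problem.

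We remove all assumptions on the spectrum and determine the optimal dependence of the error on the rank. There are three results.

- The convex estimator satisfies an entrywise bound that is uniform over all incoherent matrices (Theorem 3.1).
- No estimator improves this bound by more than a constant factor, even on matrices of condition number one (Theorem 3.2).
- A refinement of the convex estimator attains the bound from a sample whose size is linear in the rank (Theorem 3.4).

Section 2 fixes the model. Section 3 states the results and explains the argument, and Section 4 compares them with the literature. The proofs are in the Appendix.

**Notation.** We write $\|A\|$, $\|A\|_F$ and $\|A\|_*$ for the operator, Frobenius and nuclear norms. The largest absolute entry of $A$ is $\|A\|_\infty$, and the largest Euclidean norm of a row is $\|A\|_{2,\infty}$. The entrywise product is $\circ$, and $\mathbf 1$ is the all-ones matrix. For a matrix $R$ with nonnegative entries, $\|A\|_R^2=\sum_{ij}R_{ij}A_{ij}^2$. The map $\operatorname{soft}_\lambda$ replaces each singular value $s$ by $(s-\lambda)_+$. The letters $C,c$ denote positive absolute constants, which may change from line to line.

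## 2 Background

### 2.1 Incoherent Matrices

Let $n\ge3$, and let $M=U_1\Sigma U_2^\top\in\mathbb R^{n\times n}$ be a compact singular value decomposition of rank $r$.

**Definition 2.1.** For $L\ge1$ put $\nu=\sqrt{L/n}$. The class $\mathcal M(L)$ consists of the matrices with $\|U_1\|_{2,\infty}\le\nu$ and $\|U_2\|_{2,\infty}\le\nu$.

This is the standard incoherence condition with $L=\mu r$. It places no restriction on $\Sigma$. We control entries, rows and columns together through the norm

$$
\|A\|_\diamond=\max\left\{\frac{\|A\|_\infty}{\nu^2},\ \frac{\|A\|_{2,\infty}}{\nu},\ \frac{\|A^\top\|_{2,\infty}}{\nu}\right\}.
$$

### 2.2 Learning from Noisy Entries

In the *Bernoulli model*, each position belongs to a set $\Omega$ independently with probability $p\in(0,1]$. We observe $Y_{ij}=M_{ij}+E_{ij}$ for $(i,j)\in\Omega$. The noise variables are independent of each other and of $\Omega$, and $\mathbb E e^{tE_{ij}}\le e^{\sigma^2t^2/2}$ for all real $t$.

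Let $P_\Omega$ set the entries outside $\Omega$ to zero. For $\lambda>0$, the convex estimator $\widehat M$ solves

$$
\underset{W\in\mathbb R^{n\times n}}{\text{minimize}}\quad \frac1{2p}\|P_\Omega(W-Y)\|_F^2+\lambda\|W\|_*. \tag{$\mathcal P$}
$$

**Remark 2.2 (Sampling with replacement).** In the *Poisson model*, each entry is observed an independent $\mathrm{Poisson}(p)$ number of times, with fresh noise each time. Such a sample can be split into independent Poisson samples. Keeping one observation per observed entry turns a sample of intensity $-\log(1-q)$ into a Bernoulli sample of rate $q$.

## 3 Estimating Every Entry

The results involve a regularization level and a rate:

$$
\lambda_*(p)=\sigma\sqrt{\frac np\Big(1+\frac{\log n}{L}\Big)},\qquad
\rho=\nu^2\lambda_*(p)=\sigma\sqrt{\frac{L(L+\log n)}{np}}.
$$

### 3.1 Characterization of the Optimal Error

#### 3.1.1 An Upper Bound for $(\mathcal P)$

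**Theorem 3.1.** *There is an absolute constant $C_0$ with the following property. Let $M\in\mathcal M(L)$ have rank $r$. In the Bernoulli model, suppose that*

$$
np\ge C_0L(L+\log n),\qquad \lambda\ge C_0\lambda_*(p).
$$

*Then, with probability at least $1-n^{-10}$, problem $(\mathcal P)$ has a unique solution, and*

$$
\operatorname{rank}\widehat M\le r,\qquad \|\widehat M-M\|\le2\lambda,\qquad \|\widehat M-M\|_\diamond\le4\lambda. \tag{1}
$$

*In particular, $\lambda=C_0\lambda_*(p)$ gives $\|\widehat M-M\|_\infty\le4C_0\rho$.*

The singular values of $M$ may be arbitrarily large, below the noise, or close to the threshold $\lambda$. When $L=O(\log n)$, the sampling condition reads $np\gtrsim L\log n$, which is necessary even without noise [7].

#### 3.1.2 A Lower Bound for All Estimators

**Theorem 3.2.** *Let the noise be $\mathcal N(0,\sigma^2)$, in either sampling model, and let $r\ge1$ satisfy $4r\le L\le\sqrt n$. For every estimator $\widetilde M$ there is an $M\in\mathcal M(L)$, of rank $r$ and condition number one, such that*

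$$
\mathbb P\big(\|\widetilde M-M\|_\infty\ge c\rho\big)\ge\frac14.
$$

The rate $\rho$ has two parts. The part $\sigma\sqrt{L\log n/(np)}$ is the usual cost of taking a maximum over many entries. The part $\sigma L/\sqrt{np}$ comes from a component just too weak to be estimated. Such a component can contribute that much to one entry while the sign of its contribution remains undetectable.

The hypothesis of Theorem 3.1 implies $L\le\sqrt n$. For $L\ge4$, the convex estimator is therefore minimax optimal throughout the range of that theorem. Some restriction on $L$ is needed in Theorem 3.2, since a fully observed matrix can be estimated with entrywise error $O(\sigma\sqrt{\log n})$ whatever $L$ is.

**Remark 3.3 (Approximately low rank).** Suppose the observations are $M+A+E$, with $A$ deterministic. Theorem 3.1 remains true if $\lambda\ge C(\lambda_*(p)+n\|A\|_\infty)$. The smallest such $\lambda$ gives entrywise error $O(\rho+L\|A\|_\infty)$.

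### 3.2 A Fixed Point Equation and a Continuation Method

With $\Delta=\widehat M-M$, the optimality condition of $(\mathcal P)$ can be written as

$$
\widehat M=\operatorname{soft}_\lambda(M+N),\qquad N=p^{-1}P_\Omega(E-\Delta)+\Delta. \tag{$\mathcal Q$}
$$

The estimator thus denoises a full matrix, with an *effective noise* $N$ that depends on the estimator itself. To describe the proof, pass to symmetric matrices, set $\lambda=1$, and let $U$ be an orthonormal basis of the range of $M$.

First, when $\|N\|$ is small, the error factors as

$$
\Delta=FKF^\top,\qquad F=[\,U,\ 4NU,\ 16N^2U,\ \dots\,],\qquad \|K\|\le3.
$$

The bound on $K$ does not involve the singular values of $M$. It therefore suffices to bound the rows of $F$.

Second, $F$ is stable under changes of the data, although the singular vectors of $\widehat M$ need not be. Convexity shows that removing the randomness of one row changes $F$ very little. Concentration in that row then turns a moderate bound on $N$ and $F$ into a much better one.

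Third, we obtain the moderate bound by continuation. We move along a family of convex problems from the fully observed noiseless problem to $(\mathcal P)$, and improve the bound after each small step.

### 3.3 Thresholding Methods for Smaller Samples

The condition $np\gtrsim L^2$ is used only to bound $\|N\|$ when $\Delta$ depends on $\Omega$. Independent batches avoid this dependence.

> **Algorithm 1: Convex Completion with Refinement**
>
> **Input:** a Poisson sample of intensity $p\le1$, and $\lambda>0$.
>
> **Split:** put $J=\lceil3\log_2n\rceil$. Form independent Bernoulli batches: an initial batch of rate $p/4$, and batches $(\Omega_j,Y^j)$ of rates $q_j=\frac p8\big(4^{-j}+\frac1{J+1}\big)$ for $j=0,\dots,J$.
>
> **Initialize:** let $W$ solve $(\mathcal P)$ on the initial batch, with $p/4$ in place of $p$.
>
> **For** $j=J,J-1,\dots,0$: $\quad W\leftarrow\operatorname{soft}_{2^j\lambda}\big(W+q_j^{-1}P_{\Omega_j}(Y^j-W)\big)$.
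>
> **Output:** $W$.

The split is possible by Remark 2.2. Each rate is at most $1/4$, the rates sum to at most $13p/24$, and $-\log(1-q)\le4q/3$ for $q\le1/4$.

**Theorem 3.4.** *Let $M\in\mathcal M(L)$ have rank $r$. If $np\ge CL\log^2n$ and $\lambda\ge C\lambda_*(p)$, the output of Algorithm 1 satisfies (1) with probability at least $1-O(n^{-c})$.*

The algorithm solves one convex program and computes $O(\log n)$ singular value decompositions. Its sample size is within one logarithm of what exact recovery requires. The three theorems together give the following.

**Corollary 3.5.** *Let the noise be Gaussian and $4\le L\le\sqrt n$. Assume $np\ge CL(L+\log n)$ in the Bernoulli model, or $np\ge CL\log^2n$ in the Poisson model. The smallest entrywise error that an estimator can guarantee with probability $7/8$, uniformly over $\mathcal M(L)$, is $\Theta(\rho)$.*

## 4 Earlier Results: Comparison and Discussion

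**Entrywise Bounds for the Convex Estimator.** Let $\sigma_{\min}$ be the smallest nonzero singular value of $M$, and let $\kappa$ be its condition number. The closest result [9] assumes

$$
np\gtrsim\kappa^4L^2\log^3n,\qquad \sigma_{\min}\gtrsim\sigma\sqrt{\kappa^4Ln\log n/p},
$$

and proves

$$
\|\widehat M-M\|_\infty\lesssim\sqrt{\kappa^3L}\;\frac{\sigma}{\sigma_{\min}}\sqrt{\frac{n\log n}{p}}\;\|M\|_\infty.
$$

Theorem 3.1 weakens the first assumption and drops the second. It also improves the conclusion. For the smallest admissible $L$ we have $\sqrt L/n\le\|M\|_\infty/\sigma_{\min}\le\kappa L/n$. The displayed bound is therefore always at least of order $\kappa^{3/2}\rho$, and it can be as large as $\kappa^{5/2}L^{3/2}\sigma\sqrt{\log n/(np)}$.

**Other Entrywise Guarantees.** Bounds for nonconvex gradient descent [19] and confidence intervals for entries [10] also assume a strong signal and depend on $\kappa$. See [11] for a recent nonconvex framework. In the regime of [10], an entry can be estimated with standard deviation $O(\sigma\sqrt{L/(np)})$. Theorem 3.2 shows that this accuracy does not extend to all incoherent matrices, and we know of no earlier entrywise lower bound that is linear in $L$.

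Spectral estimators are analyzed in [1] and, without a condition number assumption, in [23]. Their error scales with the entries of $M$ as well as with the noise, so it does not vanish with $\sigma$.

**Exact Recovery.** Without noise, nuclear norm minimization succeeds when $np\gtrsim L\log^2n$ [8]. The logarithmic factor was reduced in [12], and the optimal order was reached in [15, 25]. See [4] for nonconvex methods. We use the certificate of [8] only to initialize Algorithm 1.

**Techniques.** Several ingredients are borrowed.

- Leave-one-out arguments for matrix completion appear in [1, 9, 12, 19].
- Expansions of eigenvectors in powers of the noise appear in [13, 17].
- The deterministic use of the spectral norm of the sampling pattern follows [3].
- Self-improving estimates along a path are standard in random matrix theory [14].
- Algorithm 1 combines soft thresholding along a decreasing sequence of levels [20] with the fresh-sample entrywise analysis of [17].
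- The lower bound uses the second moment method for spiked matrices, as in [22].

What we add is the factorization of the thresholding error with a uniformly bounded middle factor, and the stability of $F$ for the convex program. Together they allow a leave-one-out argument with no spectral gap.

## 5 Conclusions

Incoherence alone determines the entrywise difficulty of noisy matrix completion in the ranges of Corollary 3.5. The standard convex estimator attains the optimal error for every spectrum.

Two questions remain. We have not shown that $(\mathcal P)$ without refinement attains the entrywise rate when $np$ is nearly linear in $L$ and $L$ is large. We have also not determined the minimax rate for $L>\sqrt n$.

## References

[1] E. Abbe, J. Fan, K. Wang, Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. *Ann. Statist.*, 2020.

[2] A. Bandeira, R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, 2016.

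[3] S. Bhojanapalli, P. Jain. Universal matrix completion. *ICML*, 2014.

[4] J.-F. Cai, X. Lu, J. You. Near-optimal nonconvex matrix completion. arXiv:2609.17048, 2026.

[5] E. Candès, Y. Plan. Matrix completion with noise. *Proc. IEEE*, 2010.

[6] E. Candès, B. Recht. Exact matrix completion via convex optimization. *Found. Comput. Math.*, 2009.

[7] E. Candès, T. Tao. The power of convex relaxation: near-optimal matrix completion. *IEEE Trans. Inf. Theory*, 2010.

[8] Yudong Chen. Incoherence-optimal matrix completion. *IEEE Trans. Inf. Theory*, 2015.

[9] Yuxin Chen, Y. Chi, J. Fan, C. Ma, Y. Yan. Noisy matrix completion: understanding statistical guarantees for convex relaxation via nonconvex optimization. *SIAM J. Optim.*, 2020.

[10] Yuxin Chen, J. Fan, C. Ma, Y. Yan. Inference and uncertainty quantification for noisy matrix completion. *PNAS*, 2019.

[11] C. Cui, G. Xu. Convexity in disguise: a theoretical framework for nonconvex low-rank matrix estimation. arXiv:2605.05446, 2026.

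[12] L. Ding, Yudong Chen. Leave-one-out approach for matrix completion: primal and dual analysis. *IEEE Trans. Inf. Theory*, 2020.

[13] J. Eldridge, M. Belkin, Y. Wang. Unperturbed: spectral analysis beyond Davis–Kahan. *ALT*, 2018.

[14] L. Erdős, H.-T. Yau. *A Dynamical Approach to Random Matrix Theory*. AMS, 2017.

[15] E. Hariri. Optimal matrix completion. arXiv:2611.40571, 2026.

[16] D. Hsu, S. Kakade, T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.*, 2012.

[17] P. Jain, P. Netrapalli. Fast exact matrix completion with finite samples. *COLT*, 2015.

[18] V. Koltchinskii, K. Lounici, A. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.*, 2011.

[19] C. Ma, K. Wang, Y. Chi, Yuxin Chen. Implicit regularization in nonconvex statistical estimation. *Found. Comput. Math.*, 2020.

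[20] R. Mazumder, T. Hastie, R. Tibshirani. Spectral regularization algorithms for learning large incomplete matrices. *JMLR*, 2010.

[21] S. Negahban, M. Wainwright. Restricted strong convexity and weighted matrix completion: optimal bounds with noise. *JMLR*, 2012.

[22] A. Perry, A. Wein, A. Bandeira, A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.*, 2018.

[23] B. Tran, V. Vu. Fast exact recovery of noisy matrix from few entries: the infinity norm approach. arXiv preprint, 2025.

[24] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[25] H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu, B. Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894, 2026.

# Appendix

## The Convex Estimator

### A Symmetric Formulation

Dividing $M$, $Y$ and $\sigma$ by $\lambda$, we assume $\lambda=1$. Recall that $Z\in\partial\|W\|_*$ if and only if $\|Z\|\le1$ and $\langle Z,W\rangle=\|W\|_*$.

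The *dilation* of $A$ is $\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$. Dilation preserves $\|\cdot\|$, $\|\cdot\|_\diamond$ and the subgradient relation. It doubles the rank and commutes with $\operatorname{soft}_1$. In this part $M$ denotes the dilation of the unknown matrix, and

$$
U=\operatorname{diag}(U_1,U_2),\qquad \Pi=UU^\top,\qquad T=\{UG^\top+GU^\top:G\in\mathbb R^{2n\times2r}\}.
$$

Thus $M=\Pi M\Pi$ and $\|U\|_{2,\infty}\le\nu$.

Let $\xi$ and $B$ be the dilations of $p^{-1}P_\Omega\mathbf 1-\mathbf 1$ and $p^{-1}P_\Omega E$. Both have zero diagonal, and $-1\le\xi_{ij}\le1/p-1$. For a symmetric matrix $A$, let $A_l$ be its $l$th column, and let $A^{(l)}$ be $A$ with row and column $l$ set to zero. Put $D_l=\operatorname{diag}(\xi_l)$.

A pair $(\xi',B')$ is *admissible* if it equals $\theta(\xi,B)$ or $\theta(\xi^{(l)},B^{(l)})$ for some $\theta\in[0,1]$ and some $l$. For such a pair, consider

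$$
\underset{\Delta=\Delta^\top}{\text{minimize}}\quad \tfrac12\|\Delta\|_{\mathbf 1+\xi'}^2-\langle B',\Delta\rangle+\|M+\Delta\|_*. \tag{$\mathcal S$}
$$

For $\theta<1$ this problem is strongly convex. A matrix $\Delta$ solves it if and only if

$$
\Delta+Z=N,\qquad N:=B'-\xi'\circ\Delta, \tag{2}
$$

for some symmetric $Z\in\partial\|M+\Delta\|_*$. Equivalently, $M+\Delta=\operatorname{soft}_1(M+N)$. We call $N$ the effective noise of the solution. The dilated error of any solution of $(\mathcal P)$ satisfies (2) for the pair $(\xi,B)$.

### Factorization of the Error

For symmetric $N$ with $\|N\|\le1/8$, define

$$
F=F(N)=[\,U,\ 4NU,\ (4N)^2U,\ \dots\,].
$$

This matrix has $2n$ rows, countably many columns and finite Frobenius norm. It satisfies $F=[U,4NF]$. Writing $f_l=F^\top e_l$, we obtain

$$
\|F\|^2\le\tfrac43,\qquad \|f_l\|^2=\|U^\top e_l\|^2+16\|F^\top N_l\|^2. \tag{3}
$$

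Also $U=FJ_0$ and $NF=FJ_1$ for fixed operators with $\|J_0\|\le1$ and $\|J_1\|\le1/4$.

If $N'$ is another such matrix and $F'=F(N')$, then $F-F'=[\,0,\ 4(N-N')F+4N'(F-F')\,]$. Hence

$$
\|F-F'\|_F\le8\|(N-N')F\|_F. \tag{4}
$$

**Lemma A.1.** *Let $\|N\|\le1/8$, $W=\operatorname{soft}_1(M+N)$ and $\Delta=W-M$. Let the columns of $Q$ be orthonormal eigenvectors of $M+N$ for all eigenvalues of modulus greater than $1/2$.*

1. *We have $Q=FA$ with $\|A\|\le3/2$. Moreover, $(I-\Pi)Q$ has norm at most $2\|N\|$ and equals $FA'$ with $\|A'\|\le1$.*
2. *We have $\operatorname{rank}W\le\operatorname{rank}M$ and $\|\Delta\|\le9/8$.*
3. *We have $\Delta=FKF^\top$ with $\|K\|\le3$. If $\|F\|_{2,\infty}^2\le\frac43\nu^2$, then $\|\Delta\|_\diamond\le4$.*

*Proof.* Write $(M+N)Q=Q\Lambda$, so that $\|\Lambda^{-1}\|\le2$. The matrix

$$
G=MQ\Lambda^{-1}=Q-NQ\Lambda^{-1}
$$

satisfies $G=\Pi G$ and $\|G\|\le5/4$. Iterating $Q=G+NQ\Lambda^{-1}$ gives $Q=\sum_{k\ge0}N^kG\Lambda^{-k}$. Thus $Q=FA$, where the $k$th block of $A$ is $4^{-k}U^\top G\Lambda^{-k}$, and

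$$
\|A\|\le\tfrac54\Big(\sum_{k\ge0}4^{-k}\Big)^{1/2}\le\tfrac32.
$$

Next,

$$
(I-\Pi)Q\Lambda=(I-\Pi)NQ=FA'',\qquad A''=J_1A-J_0U^\top NQ,
$$

with $\|A''\|\le3/8+1/8=1/2$. Multiplying by $\Lambda^{-1}$ completes part 1.

By Weyl's inequality, $Q$ has at most $\operatorname{rank}M$ columns. We have $W=Q\Lambda\Gamma Q^\top$, where $\Gamma$ is diagonal with entries $(1-1/|\Lambda_{aa}|)_+\in[0,1]$. Also $\|\Delta\|\le\|N\|+\|W-M-N\|\le9/8$. This proves part 2.

Finally, $(I-\Pi)\Delta=(I-\Pi)W=FA''\Gamma Q^\top$. Substituting into $\Delta=\Pi\Delta\Pi+(I-\Pi)\Delta\Pi+\Delta(I-\Pi)$ gives $\Delta=FKF^\top$ with

$$
K=J_0U^\top\Delta UJ_0^\top+A''\Gamma Q^\top UJ_0^\top+A\Gamma A''^\top.
$$

The norm of $K$ is at most $9/8+1/2+3/4<3$. The last claim follows from $|\Delta_{ij}|\le3\|f_i\|\|f_j\|$, $\|\Delta_i\|\le3\|F\|\|f_i\|$ and (3). ∎

### Stability of Solutions

Define

$$
\Phi(N)=\max\Big\{\|N\|,\ \nu^{-1}\|NF\|_{2,\infty},\ \max_l\|F^\top D_lF\|\Big\},
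$$

with $\Phi(N)=\infty$ if $\|N\|>1/8$. Below, $\varepsilon$ is a sufficiently small absolute constant, and the constants $C$ do not depend on it. By (3), $\Phi(N)\le\varepsilon$ implies $\|F\|_{2,\infty}^2\le\frac43\nu^2$.

The next lemma makes assumptions on only one of the two matrices that it compares.

**Lemma A.2.** *Let $\Phi(N)\le\varepsilon$, $F=F(N)$ and $\Delta=\operatorname{soft}_1(M+N)-M$. Let $(\xi',B')$ be admissible, with*

$$
|\langle X,\xi'\circ X\rangle|\le\tfrac12\|X\|_F^2\qquad\text{for all }X\in T. \tag{5}
$$

*Put $H=N-B'+\xi'\circ\Delta$ and $\beta=\|HF\|_F$. Suppose that $\|H\|\le\varepsilon$ and $\beta\le\varepsilon\sqrt p$. Then every solution $\Delta'$ of $(\mathcal S)$, with effective noise $N'$, satisfies $\|N'\|\le1/8$ and*

$$
\|\Delta-\Delta'\|_F\le C\beta,\qquad \|N-N'\|\le\|H\|+\frac{C\beta}{\sqrt p},\qquad \|F-F(N')\|_F\le C\beta.
$$

*Proof.* Put $\Theta=\Delta-\Delta'$, $R=\mathbf 1+\xi'$, $Z=N-\Delta$ and $Z'=N'-\Delta'$. By (2),

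$$
N-N'=H-\xi'\circ\Theta,\qquad R\circ\Theta+Z-Z'=H. \tag{6}
$$

Let $S_{ij}=1+|\xi_{ij}|$. Entrywise, $0\le R\le1/p$, both $R$ and $|\xi'|$ are at most $S$, and $S\le3\cdot\mathbf 1+\xi$. For any $A$ and $G$ of compatible sizes, summing row by row gives

$$
\|G(FA)^\top\|_S^2\le\big(3\|FA\|^2+\varepsilon\|A\|^2\big)\|G\|_F^2. \tag{7}
$$

Take $Q$ from Lemma A.1 and decompose $\Theta=X+\Theta_\perp$, where

$$
\Theta_\perp=(I-QQ^\top)\Theta(I-QQ^\top),\qquad X=QG^\top+GQ^\top,\qquad G=(I-\tfrac12QQ^\top)\Theta Q.
$$

Write $x=\|X\|_F$. Since $\Theta Q=XQ$, we have $\|G\|_F\le x$.

*Step 1: the weights control $X$.* Split $X=X_0+X_1$, with

$$
X_1=(I-\Pi)QG^\top+GQ^\top(I-\Pi).
$$

Then $X_0\in T$. By (7) and part 1 of Lemma A.1,

$$
\|X_1\|_F\le\|X_1\|_S\le2(12\varepsilon^2+\varepsilon)^{1/2}x\le x/20.
$$

Condition (5) now gives

$$
\|X\|_R\ge\|X_0\|_F/\sqrt2-\|X_1\|_S\ge x/2. \tag{8}
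$$

*Step 2: convexity controls $\Theta_\perp$.* The matrix $Z$ is obtained by clipping the eigenvalues of $M+N$ to $[-1,1]$. It commutes with $QQ^\top$ and has norm at most $1/2$ on the orthogonal complement of the range of $Q$. The matrix $M+\Delta$ vanishes on that complement.

Hence $Z-\frac12\operatorname{sign}(\Theta_\perp)$ is also a subgradient at $M+\Delta$, where the sign acts on eigenvalues and $\operatorname{sign}0=0$. Monotonicity of the subdifferential gives

$$
\langle Z-Z',\Theta\rangle\ge\tfrac12\|\Theta_\perp\|_*.
$$

We also have $\langle H,X\rangle=2\langle HQ,G\rangle\le3\beta x$ and $\langle H,\Theta_\perp\rangle\le\frac14\|\Theta_\perp\|_*$. Taking the inner product of the second equation in (6) with $\Theta$ yields

$$
\|\Theta\|_R^2+\tfrac14\|\Theta_\perp\|_*\le3\beta x. \tag{9}
$$

In particular, $\|\Theta_\perp\|_R\le12\beta x/\sqrt p\le x/4$. By (8) and (9), $x/2\le\sqrt{3\beta x}+x/4$, so $x\le48\beta$. It follows that $\|\Theta\|_R\le12\beta$ and $\|\Theta\|_F\le60\beta$.

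*Step 3: the effective noise.* Since $|\xi'|\le R+\mathbf 1$, we have

$$
\sum_{ij}|\xi'_{ij}|\Theta_{ij}^2\le C\beta^2.
$$

As $|\xi'_{ij}|\le1/p$, this gives $\|\xi'\circ\Theta\|_F\le C\beta/\sqrt p$. The bound on $\|N-N'\|$ follows from (6), and then $\|N'\|\le C\varepsilon\le1/8$.

For any $G'$, Cauchy–Schwarz and (7) give

$$
\langle(\xi'\circ\Theta)F,G'\rangle\le C\beta\|G'F^\top\|_S\le C\beta\|G'\|_F.
$$

Thus $\|(N-N')F\|_F\le C\beta$, and (4) finishes the proof. ∎

### Concentration Bounds

We use three published inequalities. For dimensions polynomial in $n$, each holds with probability at least $1-n^{-30}$.

- **Matrix Bernstein [24].** Consider independent centered matrices $X_k$ with $\|X_k\|\le b$. If $\|\sum\mathbb EX_kX_k^\top\|$ and $\|\sum\mathbb EX_k^\top X_k\|$ are at most $v$, then $\|\sum X_k\|\le C(\sqrt{v\log n}+b\log n)$.
- **Independent entries [2].** Let $X$ be symmetric with independent centered entries on and above the diagonal. Suppose that the entries are bounded by $b$ and the variances in each row sum to at most $v$. Then $\|X\|\le C(\sqrt v+b\sqrt{\log n})$. By the moment comparison with Gaussian entries in [2], the same holds for sub-Gaussian entries with parameters $b_{ij}\le b$ such that $\sum_jb_{ij}^2\le v$.
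- **Sub-Gaussian vectors [16].** If $z$ has independent centered $\sigma$-sub-Gaussian coordinates and $G$ is fixed, then $\|G^\top z\|\le C\sigma(\|G\|_F+\sqrt{\log n}\,\|G\|)$.

**Lemma A.3.** *For each $\eta\in(0,1)$ there is a $C_\eta$ with the following property. Suppose $np\ge C_\eta L\log n$ and $\lambda_*(p)\le1/C_\eta$. Fix an index $l$, a matrix $G$ with $2n$ rows, $\|G\|\le2$ and $\|G\|_{2,\infty}\le2\nu$, and a symmetric $A$ with $\|A\|_\diamond\le8$. With probability at least $1-n^{-20}$:*

- *(a) $\|B\|\le\eta$ and $\|\xi\|\le C\sqrt{n/p}$;*
- *(b) $\|G^\top D_lG\|\le\eta$ and $\|G^\top B_l\|\le\eta\nu$;*
- *(c) $\|\xi\circ A\|\le\eta$ and $\|G^\top(\xi\circ A)_l\|\le\eta\nu$;*
- *(d) condition (5) holds for $\xi$ and for $\xi^{(l)}$.*

*Proof.* Replacing $G$ by $(GG^\top)^{1/2}$ changes none of the norms involved, so we may assume that $G$ is square. Let $g_j$ be its rows. Put $\omega=\nu^2/p$, so that $\omega\log n\le1/C_\eta$. We use $|\xi_{ij}|\le1/p$ and $\mathbb E\xi_{ij}^2\le1/p$.

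Let $O_{ij}=(e_ie_j^\top+e_je_i^\top)/\sqrt2$ for $i<j$. These matrices are orthonormal, and their projections onto $T$ satisfy $\|P_TO_{ij}\|_F^2\le2\nu^2$. Apply matrix Bernstein to the following sums.

| Sum | $b$ | $v$ |
|---|---|---|
| $\sum_j\xi_{lj}g_jg_j^\top$ | $4\omega$ | $16\omega$ |
| $\sum_{i<j}\sqrt2\,\xi_{ij}A_{ij}O_{ij}$ | $8\omega$ | $64\omega$ |
| $\sum_j\xi_{lj}A_{lj}g_j$ | $16\nu\omega$ | $256\nu^2\omega$ |
| $\sum_{i<j}\xi'_{ij}(P_TO_{ij})\otimes(P_TO_{ij})$, for $\xi'\in\{\xi,\xi^{(l)}\}$ | $2\omega$ | $2\omega$ |

This proves the first part of (b), and all of (c) and (d).

By the Chernoff bound, every row and column has at most $2np$ observations. The inequality for independent entries, applied to $\xi$ and then to $B$ conditionally on $\Omega$, gives $\|\xi\|\le C\sqrt{n/p}$ and $\|B\|\le C\sigma\sqrt{n/p}$. This proves (a).

Let $G_\Omega$ consist of the rows $g_j$ for which $(l,j)$ is observed. Then

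$$
\|G_\Omega\|_F^2\le8pL,\qquad \|G_\Omega\|^2\le p\|G^\top(I+D_l)G\|\le5p.
$$

Conditionally on $\Omega$, the inequality for sub-Gaussian vectors gives

$$
\|G^\top B_l\|\le C\sigma\sqrt{(L+\log n)/p}=C\nu\lambda_*(p)\le\eta\nu.\qquad∎
$$

### The Continuation Argument

*Proof (Theorem 3.1).* Let $\eta$ be a small constant, chosen after $\varepsilon$. The constants $C$ below do not depend on $\eta$. Use the grid $\theta\in\{0,n^{-3},2n^{-3},\dots,1\}$.

For a grid point $\theta<1$ and an index $l$, let $N^{\theta,l}$ be the effective noise of the solution for $\theta(\xi^{(l)},B^{(l)})$. Put $G^{\theta,l}=F(N^{\theta,l})$ if $\|N^{\theta,l}\|\le1/8$ and $\|F(N^{\theta,l})\|_{2,\infty}\le2\nu$. Otherwise put $G^{\theta,l}=0$. This matrix is independent of $(\xi_l,B_l)$.

Choose $C_0$ large in terms of $\eta$, so that in particular $\nu\le\eta\sqrt p$. By Lemma A.3 and a union bound, the following hold with probability at least $1-n^{-10}$:

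- condition (5) holds for every admissible pair;
- $\|B\|\le\eta$ and $\nu^2\|\xi\|\le CL/\sqrt{np}\le\eta$;
- part (b) of the lemma holds for every $G^{\theta,l}$, with the same index $l$.

We work on this event.

*Step 1: improving the bound.* Let $N$ be the effective noise for $\theta(\xi,B)$ at a grid point $\theta<1$, and let $F=F(N)$. We show that

$$
\Phi(N)\le\varepsilon\quad\Longrightarrow\quad\Phi(N)\le C\eta. \tag{10}
$$

Write $\Delta=FKF^\top$ by Lemma A.1. For unit vectors $a,b$,

$$
|a^\top(\xi\circ\Delta)b|\le\|\xi\|\,\|\operatorname{diag}(a)FK\|_F\,\|\operatorname{diag}(b)F\|_F\le4\nu^2\|\xi\|.
$$

Therefore

$$
\|N\|\le\|B-\xi\circ\Delta\|\le5\eta. \tag{11}
$$

Fix $l$ and apply Lemma A.2 to the pair $\theta(\xi^{(l)},B^{(l)})$. Here $H=e_lN_l^\top+N_le_l^\top$ and $N_{ll}=0$, so

$$
\|H\|=\|N_l\|\le\varepsilon,\qquad \beta\le\|F^\top N_l\|+\|N_l\|\|f_l\|\le3\varepsilon\nu\le\varepsilon\sqrt p.
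$$

The lemma gives $\|N^{\theta,l}\|\le1/8$ and $\|F-F(N^{\theta,l})\|_F\le C\varepsilon\nu\le\nu/2$. Thus $G:=G^{\theta,l}$ equals $F(N^{\theta,l})$, and $\|F-G\|_F\le\nu/2$.

Since $D_l^2\preceq p^{-1}(2I+D_l)$, we have $\|D_lF\|^2\le3/p$. Consequently

$$
\|F^\top D_lF\|\le\|G^\top D_lG\|+2\|D_lF\|\|F-G\|+p^{-1}\|F-G\|^2\le C\eta.
$$

Finally, $N_l=\theta(B_l-D_lFKf_l)$, so

$$
\|F^\top N_l\|\le\|G^\top B_l\|+\|F-G\|\|B\|+3\|F^\top D_lF\|\|f_l\|\le C\eta\nu.
$$

This proves (10).

*Step 2: moving to the next grid point.* Suppose that $\Phi(N)\le\varepsilon$ at $\theta$, and let $\theta'=\theta+n^{-3}$. Apply Lemma A.2 to $\theta'(\xi,B)$. Now $H=-n^{-3}(B-\xi\circ\Delta)$. By (11) and $\|F\|_F\le2\sqrt n$,

$$
\|H\|\le5\eta n^{-3},\qquad \beta\le10\eta n^{-5/2}.
$$

Since $p\ge1/n$, every solution at $\theta'$ has an effective noise $N'$ with

$$
\|N-N'\|+\|F-F(N')\|_F\le C\eta n^{-2}.
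$$

Using $\nu^{-1}\le n$ and $\|D_l\|\le n$, we obtain $\Phi(N')\le\Phi(N)+C\eta/n$. By (10), this is at most $\varepsilon$ if $\eta$ is small enough.

*Step 3: conclusion.* At $\theta=0$ we have $N=0$ and $F=G^{0,l}$ for every $l$, so $\Phi(0)\le\eta$. By induction, every solution at $\theta=1$ satisfies $\Phi(N)\le\varepsilon$. Lemma A.1 gives (1), and Lemma A.2 with $H=0$ gives uniqueness. ∎

*Proof (Remark 3.3).* The perturbation adds the dilation of $p^{-1}P_\Omega A$ to $B$. When every row and column has at most $2np$ observations, each row of the added matrix has $\ell_1$ norm at most $2n\|A\|_\infty\le\eta$. The bounds on $\|B\|$ and $\|G^\top B_l\|$ therefore hold with $3\eta$ in place of $\eta$. The matrices $G^{\theta,l}$ remain independent of $(\xi_l,B_l)$, and the proof above uses nothing else about $B$. ∎

## The Lower Bound

*Proof (Theorem 3.2).* We return to $n\times n$ matrices and the original scale. The hypotheses imply $n\ge16$. Put $m=\lfloor n/2\rfloor-1\ge n/3$.

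We construct two families of rank-one blocks, with rows and columns indexed by $0,\dots,m$. Within each family the nonzero singular value is constant.

On the remaining rows and columns, place $r-1$ known constant blocks with disjoint row and column sets. Each has side $\lfloor n/(2r)\rfloor$ and that same singular value. Their squared singular vector entries are at most $4r/n\le L/n$. The full matrix then has rank $r$ and condition number one. The observations outside the first block carry no information, and we ignore them.

*Step 1: the term $\sigma\sqrt{L\log n/(np)}$.* Let

$$
v=(\nu,m^{-1/2},\dots,m^{-1/2})^\top,\qquad \delta^2=\frac{\sigma^2\log m}{4p},\qquad u^0=10\delta\,(0,1,\dots,1)^\top.
$$

Consider the blocks $(u^0+\delta e_i)v^\top$ for $i=1,\dots,m$. The squared entries of their left singular vectors are at most $1.21/m\le L/n$. Those of their right singular vectors are also at most $L/n$.

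Two distinct blocks differ by at least $\delta\nu$ in some entry. The Kullback–Leibler divergence of each from the model with block $u^0v^\top$ is

$$
\frac{p\delta^2\|v\|^2}{2\sigma^2}\le\frac{\log m}{4}.
$$

By Fano's inequality, on one of these matrices the error is at least $\delta\nu/2$ with probability at least $3/4-\log2/\log m\ge1/4$.

*Step 2: the term $\sigma L/\sqrt{np}$.* Let $x,y\in\{\pm1\}^m$ be independent and uniform, and let $\zeta\in\{\pm1\}$. Put $\gamma=1/100$ and $s=\sigma\sqrt{\gamma m/p}$, and take the block

$$
s\begin{pmatrix}\nu\\x/\sqrt m\end{pmatrix}\begin{pmatrix}\zeta\nu\\y/\sqrt m\end{pmatrix}^{\!\top}.
$$

Its singular vectors satisfy the incoherence bound, and its corner entry is $\zeta s\nu^2$. Let $\mathbb P_\zeta$ be the law of the data, averaged over $x$ and $y$. We show that $\mathbb P_+$ and $\mathbb P_-$ are close.

First consider a single entry with value $az$, where $z$ is a uniform sign. Let $t$ be the posterior mean of $z$ given the observations of that entry. The likelihood of $z$ relative to the mixture is $1+zt$, and $\mathbb Et=0$.

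Given that there are $k$ observations, put $h=ka^2/\sigma^2$. With $g$ standard normal,

$$
\mathbb E[t^2\mid k]=\mathbb E[zt\mid k]=\mathbb E\tanh(h+\sqrt h\,g)\le h,
$$

because $\tanh$ is odd and 1-Lipschitz. In both sampling models $\mathbb Ek=p$, so

$$
\mathbb Et^2\le pa^2/\sigma^2. \tag{12}
$$

Call the entries $(i,0)$ and $(0,j)$ with $i,j\ge1$ the *border*, and the entries $(i,j)$ with $i,j\ge1$ the *interior*. The marginal law of the border data does not depend on $\zeta$. Let $\mathbb P'_\zeta$ be the joint law of the border and interior data.

Define a reference law $\mathbb Q$ as follows. The border has its true marginal law. Independently, the interior is observed from a matrix whose entries are independent uniform signs times $s/m$.

Let $\tau$ be the value of $\mathbb Et^2$ for an interior entry. By (12), $\tau\le\gamma/m$. Draw the border data, and then draw $(x,y)$ and $(x',y')$ independently from the posterior given the border. Expanding the squared likelihood ratio gives

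$$
1+\chi^2(\mathbb P'_\zeta\,\|\,\mathbb Q)=\mathbb E\prod_{i,j=1}^m(1+\tau x_ix_i'y_jy_j')\le\mathbb Ee^{\tau SS'},
$$

where $S=\sum_ix_ix_i'$ and $S'=\sum_jy_jy_j'$.

Each $x_i$ and each $y_j$ appears in exactly one border entry. Hence the products $x_ix_i'$ and $y_jy_j'$ are independent and identically distributed signs. Their mean is the value of $\mathbb Et^2$ for a border entry, which lies in $[0,\gamma\nu^2]$ by (12). Thus $0\le\mathbb ES\le\gamma L$.

By Hoeffding's lemma, $S-\mathbb ES$ is $\sqrt m$-sub-Gaussian. This gives $\mathbb Ee^{\gamma(S-\mathbb ES)^2/m}\le(1-2\gamma)^{-1/2}$. Using $L^2\le n\le3m$, we obtain

$$
\mathbb Ee^{\tau SS'}\le\Big(\mathbb Ee^{\gamma S^2/(2m)}\Big)^2\le\frac{e^{2\gamma^3L^2/m}}{1-2\gamma}\le\frac{e^{6\gamma^3}}{1-2\gamma}<1.04.
$$

Therefore $\mathrm{TV}(\mathbb P'_\zeta,\mathbb Q)\le0.1$ for both signs.

The corner data are independent of the rest. Given $k$ observations of the corner, their two laws are within total variation distance $\sqrt k\,s\nu^2/\sigma$. Since $\mathbb E\sqrt k\le\mathbb Ek=p$, the corner contributes at most

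$$
\frac{ps\nu^2}{\sigma}=\sqrt{\gamma mp}\;\frac Ln\le0.1.
$$

Altogether $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le0.3$.

An estimate of the corner with error below $s\nu^2$ determines $\zeta$. On some matrix of the family, the error is therefore at least $s\nu^2\ge c\sigma L/\sqrt{np}$ with probability at least $0.35$.

The larger of the two bounds is at least $c\rho$. ∎

## Refinement by Thresholding

**Lemma A.4.** *Let $W_0$ be a fixed $n\times n$ matrix with $\|W_0-M\|_\diamond\le8\lambda$. Take a Bernoulli sample of rate $q$, with $nq\ge CL\log n$ and $\lambda\ge C\lambda_*(q)$. With probability at least $1-n^{-15}$, the matrix*

$$
\operatorname{soft}_\lambda\big(W_0+q^{-1}P_\Omega(Y-W_0)\big)
$$

*satisfies (1).*

*Proof.* Scale to $\lambda=1$ and dilate. The matrix in question is $\operatorname{soft}_1(M+N)$, where $N=B-\xi\circ(W_0-M)$. Here $N^{(l)}$ is independent of $N_l$.

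Put $F^l=F(N^{(l)})$ when $\|N^{(l)}\|\le1/8$, and $F^l=0$ otherwise. Apply Lemma A.3 with $\eta=1/200$, $A=W_0-M$ and

$$
G=\frac{\nu F^l}{\max\{\nu,\|F^l\|_{2,\infty}\}}.
$$

The bounds involving $G$ concern only row $l$, so we may apply them conditionally on the other entries. With the stated probability, for all $l$,

$$
\|N^{(l)}\|\le\|N\|\le2\eta,\qquad \|(F^l)^\top N_l\|\le2\eta\max\{\nu,\|F^l\|_{2,\infty}\}.
$$

Let $F=F(N)$ and $a=\max\{\nu,\|F\|_{2,\infty}\}$. By (3),

$$
\|(N-N^{(l)})F\|_F\le\|F^\top N_l\|+\|N_l\|\|f_l\|\le a/4+2\eta a\le a/2.
$$

By (4), $\|F-F^l\|_F\le4a$, and so $\|F^l\|_{2,\infty}\le5a$. It follows that

$$
\|F^\top N_l\|\le10\eta a+8\eta a=18\eta a.
$$

Using (3) again, $a^2\le\nu^2+16(18\eta a)^2\le\nu^2+a^2/4$. Thus $a^2\le\frac43\nu^2$, and Lemma A.1 gives the claim. ∎

*Proof (Theorem 3.4).* We first bound the initial error crudely. Work with $n\times n$ matrices, scale to $\lambda=1$, and let $\Omega$ be the initial batch, of rate $q=p/4$. Put $R=q^{-1}P_\Omega\mathbf 1$ and $B=q^{-1}P_\Omega E$. Let $\mathcal T$ be the space of matrices $U_1G_1^\top+G_2U_2^\top$.

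We use the following result from the proof of Theorem 1 in [8]. If $nq\ge CL\log^2n$, then with probability $1-O(n^{-c})$:

- $\|X\|_R^2\ge\frac12\|X\|_F^2$ for all $X\in\mathcal T$;
- there is a matrix $H$ supported on $\Omega$ with $\|P_{\mathcal T}H-U_1U_2^\top\|_F\le1/(4n)$ and $\|P_{\mathcal T^\perp}H\|\le1/2$.

In particular $\|H\|\le2$. By Lemma A.3 we may also assume that $\|B\|\le1$.

Let $\Delta$ be the initial error, with components $\Delta_0\in\mathcal T$ and $\Delta_\perp\in\mathcal T^\perp$. Since $q\ge2/n$, the first property gives

$$
\|\Delta_0\|_F\le2\|\Delta\|_R+\sqrt n\,\|\Delta_\perp\|_*. \tag{13}
$$

The subgradient inequality at $M$ and the second property give

$$
\begin{aligned}
\|M+\Delta\|_*-\|M\|_*&\ge\langle U_1U_2^\top,\Delta\rangle+\|\Delta_\perp\|_*\\
&\ge\langle H,\Delta\rangle-\frac{\|\Delta_0\|_F}{4n}+\tfrac12\|\Delta_\perp\|_*.
\end{aligned}
$$

Compare the objective of $(\mathcal P)$ at $M+\Delta$ and at $M$. Using (13) and the fact that $B-H$ is supported on $\Omega$, we find

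$$
\tfrac12\|\Delta\|_R^2+\tfrac14\|\Delta_\perp\|_*\le\langle B-H,\Delta\rangle+\|\Delta\|_R\le4\sqrt n\,\|\Delta\|_R.
$$

Hence $\|\Delta\|_R\le8\sqrt n$ and $\|\Delta_\perp\|_*\le128n$. By (13), $\|\Delta\|_F\le Cn^{3/2}$.

Since $\nu^2\ge1/n$, in the original scale

$$
\|\Delta\|_\diamond\le Cn^{5/2}\lambda\le8\cdot2^J\lambda.
$$

The last inequality holds because the sampling hypothesis forces $n$ to exceed a large absolute constant.

For each later batch,

$$
nq_j\ge\frac{np}{8(J+1)},\qquad \lambda_*(q_j)\le\sqrt8\cdot2^j\lambda_*(p).
$$

Lemma A.4 therefore applies with threshold $2^j\lambda$, conditionally on the batches already used. Step $j$ turns an error of at most $8\cdot2^j\lambda$ in the norm $\|\cdot\|_\diamond$ into one of at most $4\cdot2^j\lambda=8\cdot2^{j-1}\lambda$. Induction and a union bound over the $J+1$ steps show that the output satisfies (1). ∎
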